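\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Soj}{\mathcal{S}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{When One Line Leads to Another:\\ The Risk of Infection in $M/M/1$ Queues in Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the risk of infection accumulates when a visit consists of many queues. Customers pass through $n$ identical $M/M/1$ queues in series, in steady state at load $\rho<1$. A proportion $p$ of them are infectious, and a susceptible customer is infected after sharing queues with one infectious customer for a total of more than $\ell$ units of time. Independent risks would make the probability of escaping infection exponentially small in $n$. We prove that under first-come, first-served service it decays only like $n^{-2\gamma}$, where $\gamma=\log(1-p)/\log\rho$, and we find the exact prefactor. We then let customers jump to the head of each queue, preempting service, with probability $\eps$. This changes no queue length, yet the escape probability becomes $\exp(-\Theta(\log n+\sqrt{\eps n}))$, uniformly in $\eps\in[0,1]$. The mean number of people infected by one infectious customer has order $\log n+\sqrt{\eps n}$. All asymptotics are for $n\to\infty$ with the rates, $p$ and $\ell$ fixed.
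\end{abstract}

\section{Introduction}

Queues hold strangers together for random lengths of time, which makes them a natural setting for stochastic models of disease transmission. Kang et al.~\cite{kang} used the time two customers overlap to define a reproduction number for a service facility, and Palomo and Pender~\cite{palomo} studied the distribution of this overlap in the single server queue. Newman and Pender~\cite{np} recently analyzed a first-come, first-served (FCFS) $M/M/1$ queue in which each customer is infectious with probability $p$ and any overlap longer than $\ell$ transmits the disease. They showed that a susceptible customer is infected with probability
\begin{equation}\label{eq:np}
\frac{2\lambda p}{\mu-\lambda+2\lambda p}\,e^{-(\mu-\lambda)\ell}.
\end{equation}

A visit to an airport or a clinic, however, is a sequence of queues. For FCFS exponential servers in series, every station is again an $M/M/1$ queue, and a customer's sojourn times at different stations are independent \cite{burke,reich}. Since \eqref{eq:np} is derived by conditioning on the sojourn time, it is tempting to multiply the escape probabilities of the stations. This overlooks the fact that the people next to you in the second line are largely those who were next to you in the first. In this paper we measure how much protection this gives, and how much overtaking it takes to remove it.

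\subsection{Contributions of the paper}

We answer three questions about $n$ identical exponential stations in steady state, as $n\to\infty$ with $\lambda<\mu$, $p\in(0,1)$ and $\ell\ge0$ fixed.
\begin{itemize}
\item \emph{How likely is a susceptible customer to pass through $n$ FCFS queues uninfected?} The probability is asymptotic to $\Psi(n)^2n^{-2\gamma}$, where $\Psi$ is explicit and periodic in $\log n$. The exponent does not involve $\ell$ (Theorem~\ref{thm:fcfs}).
\item \emph{How many transmissions does one customer receive or cause under FCFS?} We find the asymptotic probability of exactly $r$ infections. The number caused by an infectious customer has mean and variance of order $\log n$, with explicit constants (Theorems~\ref{thm:exact} and~\ref{thm:moments}).
\item \emph{How much does keeping the order matter?} If customers jump to the head of each queue with probability $\eps$, minus the logarithm of the escape probability has order $\log n+\sqrt{\eps n}$ (Theorem~\ref{thm:jump}). Thus the decay stays polynomial exactly when $\eps=O((\log n)^2/n)$.
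\end{itemize}

\subsection{Comparison to prior work}

\subsubsection{Infection and overlap in queues}
The results of \cite{kang,np,palomo} concern one station. Gao and Pender~\cite{gao} study the overlap times of a pair of customers in two infinite server queues in series. We know of no earlier result on the infection probability, or the number of distinct contacts, in a long line of queues. Kang et al.\ observe that in one queue with exponential thresholds it helps to serve the newest arrival first. For a fixed threshold and a long enough line, Theorem~\ref{thm:jump} with $\eps=1$ shows that this rule is far worse than FCFS.

\subsubsection{Survival among moving traps}
Decay like $e^{-c\sqrt t}$ is familiar for a particle among independent diffusing traps in one dimension \cite{dgrs}. Meerson et al.~\cite{mvk} study traps with exclusion by macroscopic fluctuation theory, and Baldasso and Teixeira~\cite{bt} study the front of an infection carried by a zero-range process. In our model the tagged customer and the traps are driven and delay one another, and the form of the decay depends on the service order.

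\subsubsection{Methods}
Splitting the contacts into earlier and later arrivals follows \cite{kang,np}. Our other tools are Burke's theorem, Poisson approximation \cite{agg}, and Dirichlet form estimates from interacting particle systems \cite{kl,klo}. Oscillation in $\log n$ is a known feature of maxima of discrete variables \cite{anderson}.

\subsection{Notation of the paper}

\begin{itemize}
\item We write $\rho=\lambda/\mu$, $\delta=\mu-\lambda$, $q=1-p$, $\gamma=\log q/\log\rho$ and $k_n=\lfloor\log_{1/\rho}n\rfloor$.
\item Customers are labeled by $\mathbb Z$ in order of arrival, and customer $0$ is tagged. The total time that customers $0$ and $k$ spend at a common station is $O_k$.
\item Customer $k\ne0$ is a \emph{contact} if $O_k>\ell$. The numbers of contacts with negative and positive labels are $R_-$ and $R_+$, and $R=R_-+R_+$.
\item If the tagged customer is susceptible, $N_{\rm in}$ is the number of infectious contacts and $I=\{N_{\rm in}\ge1\}$. If the tagged customer is infectious, $N_{\rm out}$ is the number of susceptible contacts.
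\item Constants $c,C>0$ depend only on $\lambda,\mu,p,\ell$ and may change from line to line.
\end{itemize}

\subsection{Organization of paper}
Section~\ref{sec:model} sets up the model. Sections~\ref{sec:prob} and~\ref{sec:mult} treat the infection probability and multiple infections under FCFS. Section~\ref{sec:jump} adds queue jumping, and Section~\ref{sec:conc} concludes.

\section{Stochastic Infection Model}\label{sec:model}

Customers arrive in a Poisson process of rate $\lambda$ and visit stations $1,\dots,n$ in order. Each station has one server, which works on the customer at the head of its queue. All service times are independent and exponential with rate $\mu>\lambda$. On each entry to a station, a customer independently goes to the head with probability $\eps$, preempting service, and otherwise to the tail. Thus $\eps=0$ is FCFS and $\eps=1$ is preemptive last-come, first-served. The law of the queue length process does not depend on $\eps$.

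The system is in steady state as seen by the arrival of customer $0$, so its law is invariant under shifts of the labels. Each customer is infectious with probability $p$, independently of everything else. A susceptible customer is infected by every infectious contact. As in \cite{np}, newly infected customers do not transmit. Given $R$, the variables $N_{\rm in}$ and $N_{\rm out}$ are Binomial$(R,p)$ and Binomial$(R,q)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\PP(I^c)=\EE[q^R]\ge q^{\EE[R]}.
\end{equation}

\subsection{Overlap time distribution}

From here until Section~\ref{sec:jump} we take $\eps=0$. Let $D_k^0$ be the arrival time of customer $k$. Let $B_k^j$ and $D_k^j$ be that customer's service time and departure time at station $j$, so that
\begin{equation}\label{eq:rec}
D_k^j=\max(D_{k-1}^j,D_k^{j-1})+B_k^j .
\end{equation}
Define the sojourn times $\Soj_k^j=D_k^j-D_k^{j-1}$ and the gaps $G_k^j=D_k^j-D_{k-1}^j$. Note that $G_k^j\ge B_k^j$ for $j\ge1$.

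We use the theorem of Burke and Reich \cite{burke,reich}; see \cite[Chapter~2]{kelly}. It says that in a stationary FCFS $M/M/1$ queue the interdeparture times are i.i.d.\ Exp$(\lambda)$, and that a customer's sojourn time is Exp$(\delta)$ and independent of the interdeparture times up to that customer's departure. Applying it station by station gives the following facts.
\begin{itemize}
\item[(B1)] For each $j$, the gaps $(G_h^j)_{h\in\mathbb Z}$ are i.i.d.\ Exp$(\lambda)$. Hence any $d$ consecutive stations form a copy of the model with $d$ stations.
\item[(B2)] For each customer $e$, the times $\Soj_e^1,\Soj_e^2,\dots$ are i.i.d.\ Exp$(\delta)$ and independent of $(G_h^0,B_h^1,B_h^2,\dots)_{h>e}$.
\item[(B3)] For each $j$, the following are mutually independent: $\Soj_0^j$, $(G_h^{j-1})_{h\ge1}$, $(G_h^j)_{h\le0}$, and the service times at stations after $j$.
\end{itemize}

For $k\ge1$ we have $O_{\pm k}=\sum_{j=1}^nO_{\pm k}^j$, where the overlaps at station $j$ are
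\[
O_k^j=(D_0^j-D_k^{j-1})^+=\Big(\Soj_0^j-\sum_{h=1}^kG_h^{j-1}\Big)^+,
\qquad O_{-k}^j=(D_{-k}^j-D_0^{j-1})^+ .
\]
Both are nonincreasing in $k$. Therefore
\begin{equation}\label{eq:mono}
R_\pm<k\quad\text{if and only if}\quad O_{\pm k}\le\ell .
\end{equation}
Since $\EE[e^{-\delta G_h^{j-1}}]=\rho$, the facts above and shift invariance give the single station formula (compare \cite{palomo})
\begin{equation}\label{eq:one}
\PP(O_{\pm k}^j>x)=\rho^ke^{-\delta x},\qquad x\ge0 .
\end{equation}

\section{Probability of Infection under FCFS}\label{sec:prob}

We begin with a bound that holds for every $n$ and already rules out exponential decay.

\begin{proposition}\label{prop:alln}
For $n\ge1$ FCFS stations in steady state, $\PP(I^c)\ge q^{2/(1-\rho)}\,n^{-2\gamma}$.
\end{proposition}

\begin{proof}
By \eqref{eq:one} and a union bound,
\[
\EE[R]\le2\sum_{k\ge1}\min(1,n\rho^k)\le2\log_{1/\rho}n+\frac2{1-\rho}.
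\]
Now apply \eqref{eq:jensen}.
\end{proof}

For example, let $\rho=1/2$, $p=0.1$, $\ell=0$ and $n=100$. Multiplying the single station escape probabilities predicts $(5/6)^{100}\approx10^{-8}$. The true value is at least $0.16$.

For a matching upper bound, we must show that meetings with distant customers do not come in clusters. The next two lemmas treat nearby and distant stations respectively.

\subsection{Probability of two meetings}

\begin{lemma}\label{lem:two}
Let $k,k'\ge1$ satisfy $k\le2k'$, and put $\kappa=\min(k,k')$. For distinct pairs $(a,j)$ and $(a',i)$ with $a,a'\in\{-k,k'\}$,
\[
\PP(O_a^j>0,\ O_{a'}^i>0)\le C\rho^\kappa e^{-c\kappa}.
\]
\end{lemma}

\begin{proof}
We may assume $j\le i$. There are four cases.

\emph{Case 1: $i=j$.} The tagged customer then meets at least $2\kappa$ others at station $j$. Given $\Soj_0^j=x$, the number found on arrival and the number arriving later are independent Poisson$(\lambda x)$ variables \cite[Section~3.3]{np}. The probability is therefore at most
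\[
\Big(\frac{2\lambda}{2\lambda+\delta}\Big)^{2\kappa}
=\rho^\kappa\Big(\frac{4\rho}{(1+\rho)^2}\Big)^\kappa ,
\]
and $4\rho<(1+\rho)^2$.

\emph{Case 2: $j<i$ and $a=a'$.} Shifting the labels, we may assume $a>0$. Since $G_h^{i-1}\ge B_h^{i-1}$, the meeting at station $i$ forces $\Soj_0^i>\sum_{h=1}^aB_h^{i-1}$. This event has probability $(\mu/(\mu+\delta))^a=(2-\rho)^{-a}$. By \eqref{eq:rec}, $O_a^j$ is a function of $\Soj_0^1,\dots,\Soj_0^j$ and $(G_h^0,B_h^1,\dots,B_h^{j-1})_{h\ge1}$. It is thus independent of that event by (B2). We obtain the bound $\rho^a(2-\rho)^{-a}$.

\emph{Case 3: $j<i$, $a=k'$ and $a'=-k$.} The overlap $O_{-k}^i$ is a function of $(G_h^j)_{h\le0}$ and the service times after station $j$. By (B3) the two meetings are independent, and the probability is $\rho^{k+k'}$.

\emph{Case 4: $j<i$, $a=-k$ and $a'=k'$.} Let $\xi_h=B_h^i-B_h^{i-1}$. Lindley's recursion gives
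\[
\Soj_h^i=(\Soj_{h-1}^i-G_h^{i-1})^++B_h^i\le\max(\Soj_{h-1}^i+\xi_h,\ B_h^i).
\]
Iterating from $h=-k+1$, we get
\[
\Soj_0^i\le Z:=\max\Big\{\Soj_{-k}^i+\sum_{h=-k+1}^0\xi_h,\ \max_{-k<r\le0}\Big(B_r^i+\sum_{h=r+1}^0\xi_h\Big)\Big\}.
\]
The meeting at station $i$ forces $Z>\sum_{h=1}^{k'}B_h^{i-1}$. As in Case 2, this event is independent of $O_{-k}^j$, by (B2) with $e=-k$. For $0<\theta<\delta$, a union bound and Chernoff's inequality bound its probability by
\[
(k+1)\,\frac{\delta}{\delta-\theta}\Big(1-\frac{\theta^2}{\mu^2}\Big)^{-k}\Big(1+\frac\theta\mu\Big)^{-k'}.
\]
Since $k\le2k'$, a small fixed $\theta$ makes this at most $Ce^{-ck'}$. Multiplying by $\PP(O^j_{-k}>0)=\rho^k$ finishes the proof.
\end{proof}

\subsection{Loss of memory along the line}

Fix $k,k',m\ge1$ and write $O^j=(O_{-k}^j,O_{k'}^j)$. Call $(\Soj_{-k}^i,(B_h^i)_{-k<h\le k'})$ the \emph{data} of station $i\ge1$, and call $(G_h^0)_{-k<h\le k'}$ the data of station $0$. By (B2), the data of different stations are independent.

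For $j>m$, let $\tilde O^j$ be the value of $O^j$ obtained from the same data when customers $-k+1,\dots,k'$ enter station $j-m$ at the same instant as customer $-k$, in their usual order. For $j\le m$ let $\tilde O^j=O^j$. In both cases $\tilde O^j$ depends only on the data of stations in $[j-m,j]$.

\begin{lemma}\label{lem:memory}
For every $j$, we have $\PP(\tilde O^j\ne O^j)\le e^{C(k+k')-cm}$.
\end{lemma}

\begin{proof}
By (B1) we may take $j=m+1$. Relabel the customers as $0,\dots,K$ with $K=k+k'$, and set $D_0^0=0$. For $1\le h\le K$, recursion \eqref{eq:rec} expresses $D_h^m$ as a maximum over monotone lattice paths ending at $(h,m)$. Each path starts at a boundary point $(r,0)$ or $(0,i)$, with $r,i\ge1$, and collects the boundary value of $D$ together with the service times it visits.

The paths starting at points $(0,i)$ have the same values in the true and modified systems, and the best has value at least $D_0^m=\Soj_0^1+\dots+\Soj_0^m$. In both systems, the other paths have value at most $D_K^0+H$, where $H$ is the largest sum of service times on a monotone path from $(1,1)$ to $(K,m)$. So if $D_K^0+H\le D_0^m$, the departure times from station $m$ agree, and $\tilde O^{m+1}=O^{m+1}$.

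For any $s>0$, the number of paths defining $H$ is at most $\binom{K+m}{K}\le s^{-K}(1+s)^{K+m}$. Chernoff's inequality with parameter $\lambda/2$ gives
\[
\PP(D_K^0+H>D_0^m)\le s^{-K}(1+s)^{K+m}\,2^K\Big(\frac{2\mu}{\mu+\delta}\Big)^{K+m}\Big(\frac{2\delta}{\mu+\delta}\Big)^m .
\]
Since $4\mu\delta<(\mu+\delta)^2$, the result follows by taking $s$ small.
\end{proof}

We will use $m=\lceil(\log n)^2\rceil$ and $k,k'=O(\log n)$. With this choice, $\tilde O^j=O^j$ for all $j\le n$ outside an event whose probability decays faster than every power of $n$.

\subsection{Distribution of the total overlap}

Let $\psi(x)$ be the probability that the sum of a Poisson$(x)$ number of independent Exp$(\delta)$ variables is at most $\ell$. Explicitly,
\begin{equation}\label{eq:psi}
\psi(x)=e^{-x-\delta\ell}\sum_{0\le i\le j}\frac{x^i}{i!}\frac{(\delta\ell)^j}{j!}.
\end{equation}
This function is continuous, lies in $(0,1)$ for $x>0$, and decays exponentially as $x\to\infty$. For $\ell=0$ it equals $e^{-x}$.

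\begin{lemma}\label{lem:poisson}
Suppose $n\to\infty$ along a sequence with $n\rho^k\to x$ and $n\rho^{k'}\to x'$, where $x,x'\in(0,\infty)$. Then
\[
\PP(O_{\pm k}\le\ell)\to\psi(x),\qquad
\PP(O_{-k}\le\ell,\ O_{k'}\le\ell)\to\psi(x)\psi(x').
\]
\end{lemma}

\begin{proof}
We use the following case of \cite[Theorem~1]{agg}. If $Y_1,\dots,Y_n$ are indicators and each $Y_j$ is independent of $(Y_i)_{|i-j|>m}$, then
\begin{equation}\label{eq:agg}
\Big|\PP\Big(\sum_jY_j=0\Big)-e^{-\sum_j\EE[Y_j]}\Big|
\le\sum_{|i-j|\le m}\EE[Y_i]\EE[Y_j]+\sum_{0<|i-j|\le m}\EE[Y_iY_j].
\end{equation}
Fix $s,s'\ge0$. Take Exp$(1)$ variables $E_j$, independent of each other and of the queues, and set $Y_j=\ind\{s\tilde O_{-k}^j+s'\tilde O_{k'}^j>E_j\}$. By Lemma~\ref{lem:memory},
\[
\PP\Big(\sum_jY_j=0\Big)=\EE\big[e^{-sO_{-k}-s'O_{k'}}\big]+o(1).
\]
One meeting has probability $O(1/n)$ by \eqref{eq:one}. Two distinct meetings have probability $O(n^{-1-c})$ by Lemma~\ref{lem:two}. Hence the right side of \eqref{eq:agg} tends to zero, and \eqref{eq:one} gives
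\[
\sum_j\EE[Y_j]\to\frac{xs}{s+\delta}+\frac{x's'}{s'+\delta}.
\]
So $(O_{-k},O_{k'})$ converges in law to a pair of independent compound Poisson variables with Exp$(\delta)$ jumps. Their laws have no atom at $\ell>0$, and $O_k$ has the law of $O_{-k}$, which proves the claim for $\ell>0$. For $\ell=0$, apply \eqref{eq:agg} in the same way to $\ind\{\tilde O_{-k}^j>0\}$ and to $\ind\{\tilde O^j\ne0\}$.
\end{proof}

Escaping infection is a rare event, so we also need a tail bound.

\begin{lemma}\label{lem:tail}
For every $r>0$ there is $C_r$ such that $\PP(O_{\pm k}\le\ell)\le C_r(n\rho^k)^{-r}$ for all $n,k\ge1$.
\end{lemma}

\begin{proof}
We may assume that $n$ is large and $\rho^{-k}\le n$. Suppose first that $\rho^{-k}\ge\sqrt n$, and divide the line into blocks of $d=\lceil\rho^{-k}\rceil>m$ stations. By (B1) and Lemmas~\ref{lem:memory} and~\ref{lem:poisson}, the sum of $\tilde O^j_{\pm k}$ over a full block is at most $\ell$ with probability $\psi(1)+o(1)$. This is below some fixed $\beta<1$. Alternate blocks use disjoint data, so
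\[
\PP(O_{\pm k}\le\ell)\le\beta^{\lfloor n/(2d)\rfloor}+o(n^{-r}),
\]
which gives the claim. If $\rho^{-k}<\sqrt n$, let $k_0$ be the least integer with $\rho^{-k_0}\ge\sqrt n$. Then $O_{\pm k}\ge O_{\pm k_0}$, and the bound for $k_0$ is $o(n^{-r})$.
\end{proof}

\subsection{Calculating the probability of escaping infection}

We can now combine the contacts ahead of and behind the tagged customer.

\begin{theorem}\label{thm:fcfs}
Fix $\lambda<\mu$, $p\in(0,1)$ and $\ell\ge0$. For a susceptible customer passing through $n$ FCFS stations in steady state, as $n\to\infty$,
\[
\PP(I^c)\sim\Psi(n)^2\,n^{-2\gamma},\qquad\text{where}\quad
\Psi(x)=\frac pq\sum_{i\in\mathbb Z}(x\rho^i)^\gamma\,\psi(x\rho^i).
\]
The function $\Psi$ is positive and continuous, and $\Psi(\rho x)=\Psi(x)$.
\end{theorem}

\begin{proof}
The series converges locally uniformly on $(0,\infty)$, which gives the properties of $\Psi$. By \eqref{eq:mono}, $q^{R_\pm}=\sum_{k\ge1}pq^{k-1}\ind\{O_{\pm k}\le\ell\}$. Since $q=\rho^\gamma$, equation \eqref{eq:jensen} yields
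\[
n^{2\gamma}\PP(I^c)=\frac{p^2}{q^2}\sum_{k,k'\ge1}(n\rho^k)^\gamma(n\rho^{k'})^\gamma\,\PP(O_{-k}\le\ell,\ O_{k'}\le\ell).
\]
The joint probability is at most the geometric mean of the two marginal ones. Bound each marginal by $1$ if its index is at least $k_n$, and otherwise by Lemma~\ref{lem:tail} with $r=4\gamma$. This gives
\begin{equation}\label{eq:dom}
(n\rho^k)^\gamma(n\rho^{k'})^\gamma\,\PP(O_{-k}\le\ell,\ O_{k'}\le\ell)\le Cq^{|k-k_n|+|k'-k_n|}.
\end{equation}
Every sequence of values of $n$ tending to infinity has a subsequence along which $n\rho^{k_n}\to x\in[1,1/\rho]$. Index the sum by $k-k_n$ and $k'-k_n$. Lemma~\ref{lem:poisson} and dominated convergence show that $n^{2\gamma}\PP(I^c)\to\Psi(x)^2$ along the subsequence. Also $\Psi(n)=\Psi(n\rho^{k_n})\to\Psi(x)$, which completes the proof.
\end{proof}

The formula has a simple reading. Over the whole visit, the tagged customer's contacts are about $\log_{1/\rho}n$ neighbors on each side, and escape requires all of them to be susceptible. A fixed threshold removes only a bounded number of contacts on average, so it affects the prefactor but not the exponent.

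\section{Multiple Infections}\label{sec:mult}

\subsection{Exactly $r$ infections}

Newman and Pender use the number of infectious contacts as a measure of severity. In one queue it is geometric, given that it is positive \cite[Theorem~4.8]{np}. A long line behaves differently.

\begin{theorem}\label{thm:exact}
In the setting of Theorem~\ref{thm:fcfs}, for each fixed $r\ge0$,
\[
\PP(N_{\rm in}=r)\sim\frac1{r!}\Big(\frac{2p\log n}{q\log(1/\rho)}\Big)^r\,\Psi(n)^2\,n^{-2\gamma}.
\]
\end{theorem}

\begin{proof}
We have
\[
\PP(N_{\rm in}=r)=\Big(\frac pq\Big)^r\EE\Big[\binom Rrq^R\Big]=\Big(\frac pq\Big)^r\PP(I^c)\,\EE\Big[\binom Rr\Bigm|I^c\Big].
\]
By \eqref{eq:mono}, \eqref{eq:dom} and Proposition~\ref{prop:alln},
\[
\PP(R_-=k-1,\ R_+=k'-1\mid I^c)\le Cq^{|k-k_n|+|k'-k_n|}.
\]
So each moment of $R-2k_n$ given $I^c$ is bounded in $n$, and $\EE[\binom Rr\mid I^c]\sim(2k_n)^r/r!$. Now apply Theorem~\ref{thm:fcfs}.
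\end{proof}

\subsection{Moments of the number infected}

\begin{theorem}\label{thm:moments}
For an infectious customer passing through $n$ FCFS stations in steady state, with the other parameters fixed,
\[
\EE[N_{\rm out}]=\frac{2q\log n}{\log(1/\rho)}+O(1),\qquad
\mathrm{Var}[N_{\rm out}]=\frac{2pq\log n}{\log(1/\rho)}+O(1).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:mono} and \eqref{eq:one}, $\PP(R_\pm\ge k_n+i)\le\rho^{i-1}$. By Lemma~\ref{lem:tail}, $\PP(R_\pm<k_n-i)\le C\rho^i$. Hence $\EE[(R-2k_n)^2]\le C$. The result follows from $\EE[N_{\rm out}]=q\EE[R]$ and $\mathrm{Var}[N_{\rm out}]=pq\EE[R]+q^2\mathrm{Var}[R]$.
\end{proof}

In one queue the variance exceeds the mean \cite[Section~4.3]{np}. In a long FCFS line their ratio tends to $p<1$, so this overdispersion disappears.

\section{Extension to Queue Jumping}\label{sec:jump}

We now take $\eps\in(0,1]$. The contacts no longer form an interval of labels, so we need a different method. All constants below are independent of $\eps$ and $n$.

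\subsection{A stationary view of the tagged customer}

Consider a line of $3n$ stations with one extra, marked customer, who follows the usual rules but re-enters station $1$ on leaving station $3n$. The state $\eta$ lists, for each station, the types of its customers in order (infectious, susceptible or marked). This is a countable Markov chain with bounded rates. Let
\[
\nu(\eta)\propto(p\rho)^{\#\text{infectious}}(q\rho)^{\#\text{susceptible}}.
\]
To see that $\nu$ is stationary, note that the flow out of $\eta$ is $\lambda\nu(\eta)$, plus $\mu\nu(\eta)$ for each nonempty station. Exits from the line give an inflow $\rho\mu\nu(\eta)=\lambda\nu(\eta)$. For each nonempty station, the entry of its last customer at the tail gives an inflow $(1-\eps)\mu\nu(\eta)$, and the entry of its first customer at the head gives $\eps\mu\nu(\eta)$. The flows therefore balance.

Let $J$ be the marked customer's station and $Q_x$ the length of queue $x$. Under $\nu$, $J$ is uniform. Given $J$, the other queues and the parts of queue $J$ ahead of and behind the marked customer are independent. Each has length $i$ with probability $(1-\rho)\rho^i$, and the types are i.i.d.

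Define a second law $\nu_0$ as follows. Put the unmarked line in its product form steady state, choose $j$ uniformly in $\{2,\dots,n+1\}$, and let the marked customer enter station $j$. Then
\begin{equation}\label{eq:density}
\nu_0\le\frac{3}{1-\rho}\,\nu .
\end{equation}
The first $j-1$ stations produce a Poisson stream with i.i.d.\ types, independent of the initial state downstream. Since Poisson arrivals see time averages, the marked customer's passage through stations $j,\dots,j+n-1$ has the law of the tagged customer's visit. We identify the two and write $\tau$ for the duration. During the visit, $\chi:=\ind\{2\le J\le2n\}$ equals $1$.

With transition rates $\omega(\eta,\eta')$, the Dirichlet form of the chain is
\[
\Dir(F)=\tfrac12\sum_{\eta,\eta'}\nu(\eta)\,\omega(\eta,\eta')\big(F(\eta')-F(\eta)\big)^2,\qquad F\in L^2(\nu).
\]
We use two standard inequalities, neither of which requires reversibility. For bounded $f$, the Feynman--Kac bound \cite[Appendix~1, Section~7]{kl} is
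\begin{equation}\label{eq:fk}
\EE_\nu\Big[e^{\int_0^tf(\eta_s)ds}\Big]\le\exp\Big(t\sup_{\EE_\nu[F^2]=1}\big\{\EE_\nu[fF^2]-\Dir(F)\big\}\Big).
\end{equation}
If $b\in L^2(\nu)$ and $\EE_\nu[bF]^2\le A\,\Dir(F)$ for all $F$, the Kipnis--Varadhan inequality \cite[Lemma~2.4]{klo} is
\begin{equation}\label{eq:kv}
\EE_\nu\Big[\sup_{u\le t}\Big(\int_0^ub(\eta_s)\,ds\Big)^2\Big]\le24At .
\end{equation}

Let $g_x$ indicate that station $x$ is headed by an unmarked customer, and $h_x$ that it is headed by an infectious one. Let $T_x$ move the head of station $x$ to the head of station $x+1$. It maps $\{g_x=1\}$ bijectively onto $\{g_{x+1}=1\}$, and $\{h_x=1\}$ onto $\{h_{x+1}=1\}$, preserving $\nu$ and $J$. The chain makes this move at rate at least $\eps\mu$, so
\begin{equation}\label{eq:moves}
\sum_{x<3n}\EE_\nu\big[g_x(F\circ T_x-F)^2\big]\le\frac{2}{\eps\mu}\,\Dir(F).
\end{equation}
This inequality supplies the term $\sqrt{\eps n}$ in both of the next two lemmas.

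\subsection{Probability of escaping infection}

The idea is that the infectious customers seen in the next $L$ stations cannot stay away from the tagged customer for a time much longer than $L^2/\eps$.

\begin{lemma}\label{lem:upper}
For all $n\ge1$ and $\eps\in(0,1]$, we have $\PP(I^c)\le Ce^{-c\sqrt{\eps n}}$.
\end{lemma}

\begin{proof}
Let $L=\lceil\sqrt{\eps n}\rceil\le n$, $t=n/(2\mu)$ and $a=p\rho/3$. On $\{\chi=1\}$ put $\bar h=L^{-1}\sum_{y=1}^Lh_{J+y}$, and define
\[
f=\chi(\bar h-h_J),\qquad z=\chi(p\rho-\bar h).
\]
Given $J\le 2n$, $\bar h$ is under $\nu$ an average of $L$ independent Bernoulli$(p\rho)$ variables. Jensen's inequality, stationarity and Hoeffding's lemma give
$\EE_\nu[\exp(\frac\theta t\int_0^tz\,ds)]\le\EE_\nu[e^{\theta z}]\le e^{\theta^2/(8L)}$. Hence
\begin{equation}\label{eq:bad1}
\PP_\nu\Big(\int_0^tz\,ds\ge at\Big)\le e^{-2a^2L}.
\end{equation}

Next, $f=\sum_xw_x(h_{x+1}-h_x)$, where $w_x=\chi\,(1-\frac{x-J}L)\,\ind\{J\le x<J+L\}$ depends on the state only through $J$. If $\EE_\nu[F^2]=1$, then
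\[
\sum_x\EE_\nu\big[w_x^2h_x(F\circ T_x+F)^2\big]\le2\sum_x\EE_\nu\big[w_x^2(h_{x+1}+h_x)F^2\big]\le4L .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:moves},
\[
\EE_\nu[fF^2]=\sum_x\EE_\nu\big[w_xh_x\big((F\circ T_x)^2-F^2\big)\big]\le\Big(\frac{8L\,\Dir(F)}{\eps\mu}\Big)^{1/2}.
\]
The supremum in \eqref{eq:fk} for the function $\theta f$ is therefore at most $2\theta^2L/(\eps\mu)$. Optimizing Chernoff's inequality over $\theta>0$ gives
\begin{equation}\label{eq:bad2}
\PP_\nu\Big(\int_0^tf\,ds\ge at\Big)\le\exp\Big(-\frac{a^2\eps n}{16L}\Big).
\end{equation}

By \eqref{eq:density}, the events in \eqref{eq:bad1} and \eqref{eq:bad2} have probability at most $Ce^{-c\sqrt{\eps n}}$ under $\nu_0$. The marked customer changes station at rate at most $\mu$, so $\PP(\tau\le t)\le\PP(\text{Poisson}(n/2)\ge n)\le e^{-cn}$. Outside these three events, $\chi=1$ on $[0,t]$ and
\[
\int_0^th_J\,ds=p\rho t-\int_0^tz\,ds-\int_0^tf\,ds>at .
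\]

It remains to turn this exposure into an infection. During the visit, start a trial of length $\ell+1$ whenever $h_J=1$ and no trial is running. Outside the three events, at least $at/(\ell+1)$ trials start. Given the past, with probability $e^{-\mu(\ell+1)}$ the current station completes no service during a trial, and then the tagged customer is infected. So the probability that this many trials start and none infects is at most $(1-e^{-\mu(\ell+1)})^{at/(\ell+1)}\le e^{-cn}$. Adding the four bounds proves the lemma.
\end{proof}

\subsection{Mean number of contacts}

At any time, list the customers present from the tail of station $1$ to the head of station $n$. Give them decreasing consecutive \emph{ranks}, starting from the label of the latest arrival. The rank of customer $k$ is then $k+X_k(t)$, where $X_k(t)$ is the number of times $k$ has been passed minus the number of times $k$ has passed someone. The ranks themselves move through the stations exactly as FCFS customers do.

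\begin{lemma}\label{lem:mean}
For all $n\ge2$ and $\eps\in(0,1]$, we have $\EE[R]\le C(\log n+\sqrt{\eps n})$.
\end{lemma}

\begin{proof}
Let $Q_k^*$ be the largest length of a queue while customer $k$ is in it, and let $M_k=\sup_t|X_k(t)|+Q_k^*$. Customers at the same station have consecutive ranks, so if $0$ and $k$ ever meet then $|k|\le M_0+M_k$. All $M_k$ have the same law. Thus
\begin{equation}\label{eq:transport}
\EE[R]\le\sum_{k\ne0}\big(\PP(2M_0\ge|k|)+\PP(2M_k\ge|k|)\big)\le8\,\EE[M_0].
\end{equation}

Every customer enters each station exactly once. So at each station customer $0$ is a typical arrival to a stationary $M/M/1$ queue length process, and leaves by the end of the current busy period. The rest of that busy period has a finite second moment. By the gambler's ruin bound, the queue reaches length $r$ during it with probability at most $r\rho^{r-1}$. Minkowski's inequality and a union bound give
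\begin{equation}\label{eq:crude}
\EE[\tau^2]\le Cn^2,\qquad\EE[Q_0^*]\le C\log n .
\end{equation}

The first entry changes $X_0$ by at most $Q_0^*$. To follow the later changes, define $X(t)$ in the marked chain by $X(0)=0$ and the following increments, counted only from states with $\chi=1$. It rises by $1$ when the head of station $J-1$ jumps to the head of station $J$. It falls by $Q_{J+1}$ when the marked customer jumps to the head of station $J+1$. For $t<\tau$, these are the changes in $X_0$. The drift of $X$ is
\[
b=\eps\mu\chi\big(g_{J-1}-(1-g_J)Q_{J+1}\big).
\]
Under $\nu$, the martingale $X(t)-\int_0^tb\,ds$ has second moment
$t\eps\mu\,\EE_\nu[\chi(g_{J-1}+(1-g_J)Q_{J+1}^2)]\le C\eps t$.

Since the maps $T_x$ preserve $\nu$ and $J$,
\begin{align*}
\EE_\nu[\chi g_{J-1}\,F\circ T_{J-1}]&=\EE_\nu[\chi g_JF],\\
\EE_\nu[\chi g_J(1+Q_{J+1})\,F\circ T_J]&=\EE_\nu[\chi Q_{J+1}F].
\end{align*}
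These identities give
\[
\EE_\nu[bF]=\eps\mu\,\EE_\nu\Big[\chi g_{J-1}(F-F\circ T_{J-1})+\chi g_J(1+Q_{J+1})(F-F\circ T_J)\Big].
\]
By the Cauchy--Schwarz inequality and \eqref{eq:moves}, $\EE_\nu[bF]^2\le C\eps\,\Dir(F)$. Now \eqref{eq:kv}, Doob's inequality and \eqref{eq:density} show that $\EE_{\nu_0}[\sup_{s\le t}X(s)^2]\le C\eps t$ for every $t$. Splitting according to the size of $\tau$ and using \eqref{eq:crude}, we obtain
\[
\EE_{\nu_0}\Big[\sup_{s<\tau}|X(s)|\Big]\le C\sqrt{\eps n}+\sum_{i\ge1}(C\eps2^in)^{1/2}\,\PP(\tau>2^{i-1}n)^{1/2}\le C\sqrt{\eps n}.
\]
Hence $\EE[M_0]\le C(\log n+\sqrt{\eps n})$, and \eqref{eq:transport} completes the proof.
\end{proof}

\subsection{From a power law to a stretched exponential}

Together with Theorem~\ref{thm:fcfs}, the two lemmas cover the whole range of jumping probabilities.

\begin{theorem}\label{thm:jump}
Fix $\lambda<\mu$, $p\in(0,1)$ and $\ell\ge0$. There are $c,C,n_0>0$ such that, for all $n\ge n_0$ and all $\eps\in[0,1]$,
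\[
c\big(\log n+\sqrt{\eps n}\big)\le-\log\PP(I^c)\le C\big(\log n+\sqrt{\eps n}\big).
\]
The same bounds hold for $\EE[N_{\rm out}]$.
\end{theorem}

\begin{proof}
The case $\eps=0$ follows from Theorems~\ref{thm:fcfs} and~\ref{thm:moments}, so let $\eps>0$. By \eqref{eq:jensen}, $-\log\PP(I^c)\le\log(1/q)\EE[R]$, and $\EE[N_{\rm out}]=q\EE[R]$. Lemma~\ref{lem:mean} thus gives both upper bounds, and we need only the lower bound on $-\log\PP(I^c)$. For $\eps>n^{-1/2}$ it follows from Lemma~\ref{lem:upper}, since then $\sqrt{\eps n}>n^{1/4}$. For $\eps\le n^{-1/2}$ it suffices, in view of the same lemma, to prove $\PP(I^c)\le Cn^{-c}$.

Let $n'=\lceil n^{1/4}\rceil$ and $K=\lceil\log n\rceil$. A customer is passed at rate at most $\eps\mu$ and, by Little's law, spends mean time $n'/\delta$ in the first $n'$ stations. So with probability at least $1-CK\eps n'$, none of customers $-K,\dots,K$ jumps or is passed in those stations. They then keep their ranks there, and have the same overlaps as in the FCFS line formed by the ranks. Give rank $k$ the type of customer $k$.

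With probability at least $1-2q^K$, each of $\{-K,\dots,-1\}$ and $\{1,\dots,K\}$ contains an infectious customer. On these two events, \eqref{eq:mono} shows that escaping infection implies escaping it in the FCFS line of $n'$ stations. By Theorem~\ref{thm:fcfs},
\[
\PP(I^c)\le C(n')^{-2\gamma}+2q^K+CK\eps n'\le Cn^{-c}. \qedhere
\]
\end{proof}

The queue lengths do not depend on $\eps$, and so neither does the total time that pairs of customers spend together. What changes is how that time is shared out. A customer spends it with order $\log n$ contacts under FCFS, and with order $\sqrt n$ contacts on average for any fixed $\eps>0$. No measure of risk computed from queue lengths alone can detect this difference.

\section{Conclusion}\label{sec:conc}

In a long line of identical FCFS exponential queues, the probability of escaping infection follows a power law whose exponent depends only on the load and the proportion of infectious customers. This protection comes from keeping the same neighbors. Any fixed probability of preemptive queue jumping replaces the power law by a stretched exponential.

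Several questions remain open. We have not shown that $-\log\PP(I^c)/\sqrt n$ converges for fixed $\eps>0$. We expect the same $\sqrt n$ behavior for FCFS stations with two or more servers, and for jumping without preemption, but our proof of \eqref{eq:moves} does not cover those cases. Finally, our estimates are not uniform as $\rho\to1$, where meetings ahead and behind become strongly dependent and the prefactor in Theorem~\ref{thm:fcfs} may be approached slowly.

\end{document}
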